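# Momentum and Weight Decay Accelerate the Training of Scale-Invariant Networks at Any Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast SGD with heavy-ball momentum and weight decay finds a stationary direction of a smooth, nonconvex, scale-invariant loss. Existing guarantees that allow an arbitrary learning rate exclude momentum, and they stop at the classical rates: $T^{-1/2}$ with exact gradients and $T^{-1/4}$ with stochastic gradients. We prove that the unmodified momentum recursion, with constant hyper-parameters and an averaged output, beats both. Specifically, 1) with exact gradients the rate is $\tilde O(T^{-4/7})$ if four derivatives are bounded, and $O(T^{-16/29})$ if three are; 2) with bounded noise the rate is $\tilde O(T^{-2/7})$; 3) the momentum and the product of learning rate and weight decay can be chosen from $T$ alone. The learning rate and the initial norm affect only a polylogarithmic requirement on $T$. All bounds are dimension-free, and the method uses no restart, line search or function value.

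## 1 Introduction and Background

A normalized unit with input $x$ and weight $w$ computes a function such as
$$\phi\big(\langle x,w\rangle/\|w\|\big),$$
or the same expression with a batch standard deviation in the denominator (Ioffe & Szegedy, 2015; Salimans & Kingma, 2016). The training loss is then *scale-invariant*: $f(cw)=f(w)$ for all $c>0$. Such losses are commonly minimized by SGD with momentum (Polyak, 1964) and weight decay,
$$v_t=\beta v_{t-1}+\nabla f(w_t)+\xi_t+\lambda w_t,\qquad w_{t+1}=w_t-\eta v_t,\qquad v_{-1}=0, \tag{1}$$
where $\xi_t$ is the gradient noise. Enlarging $w$ shrinks $\nabla f(w)$ without changing the network, so stationarity is measured on the unit sphere:
$$\mathcal G(w)=\|\nabla f(w/\|w\|)\|=\|w\|\,\|\nabla f(w)\|.$$

**Convergence at any learning rate.** The direction of $w_t$ moves with the effective learning rate $\eta/\|w_t\|^2$, which adjusts itself during training. For $\beta=\lambda=0$, Arora et al. (2019) proved that every $\eta>0$ gives the rate $T^{-1/2}$ with exact gradients and $\tilde O(T^{-1/4})$ with noise. They asked for an extension to momentum. Z. Li et al. (2022) added weight decay and made the dependence on $\eta$ and $\|w_0\|$ logarithmic once $\eta\lambda$ is fixed. Their analysis also has $\beta=0$ and gives the same two exponents.

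**Acceleration by momentum.** If the Hessian is Lipschitz, specially designed methods achieve $T^{-4/7}$ with exact gradients and $T^{-2/7}$ with noise. Okamura et al. (2024) showed that the heavy-ball differential equation also achieves $T^{-4/7}$, and they left its discretization open. They expected that a method other than heavy ball would be needed. Acceleration requires $\beta$ near 1, and heavy ball can then cycle unless its step size is very small (Goujaud et al., 2023).

These two problems lead to the following question.

> *On a scale-invariant loss, does the unmodified recursion (1) attain accelerated rates without a tuned learning rate?*

We show that it does. Our contributions are as follows.

- We show that the weight norm certifies stationarity. If the norm is small and is not growing quickly, an average of the recent iterates has a small gradient (Theorem 1).
- We show that such a time must occur. With exact gradients and four bounded derivatives, the effective learning rate comes within a logarithmic factor of the inverse smoothness constant, even as $\beta\to1$ (Theorem 2).
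- We deduce that $\tilde O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ iterations give accuracy $\varepsilon$ at noise level $\sigma$, with both measured relative to the smoothness constant. With three bounded derivatives, $7/4$ is replaced by $29/16$ (Theorem 3).

## 2 Related Work

**Norm dynamics.** Identities for the weight norm under momentum appear in Z. Li & Arora (2020), Wan et al. (2020) and Heo et al. (2021). Assuming steady gradient statistics, Wan et al. show that the angle between consecutive iterates approaches $\sqrt{2\eta\lambda/(1+\beta)}$. They also show that the squared norm shrinks by at most a fraction of about $2\eta\lambda/(1-\beta)$ per step. Lemma 1 and inequality (4) are one-sided versions of these facts that hold on every trajectory. The norm need not settle, since weight decay can cause recurring instabilities (Lobacheva et al., 2021).

**Deterministic acceleration.** The complexity $\tilde O(\varepsilon^{-7/4})$ has been obtained by exploiting negative curvature, in Euclidean space (Carmon et al., 2017) and on manifolds such as the sphere (Criscitiello & Boumal, 2023). Restarts remove the logarithm (H. Li & Lin, 2023; Marumo & Takeda, 2024). From these two works we take the comparison of an averaged gradient with the gradient at an averaged point. From the second we also take the trapezoid inequality for function values.

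Recent methods use a new restart-free scheme (Ushiyama & Sato, 2026), randomized Nesterov momentum (Hermant et al., 2026), or step sizes governed by a descent test (He & Jiang, 2026). In Euclidean space the exponent $7/4$ is optimal under a Lipschitz Hessian (Zhou, 2026). One more derivative allows $5/3$ with dedicated methods (Carmon et al., 2017; Xiong et al., 2026). None of these works analyzes (1). Our results concern this particular algorithm and do not change the oracle complexity of nonconvex optimization.

**Stochastic acceleration.** The exponent $7/2$ is known for SGD with a stopping rule (Fang et al., 2019), normalized SGD with gradient transport (Cutkosky & Mehta, 2020), and randomly scaled momentum (Zhang & Cutkosky, 2024). Patitucci et al. (2025) obtain $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ by optimistic online learning.

## 3 Preliminary on the Weight Norm

Throughout, we write
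$$\theta=1-\beta,\qquad \gamma=\eta\lambda,\qquad \varepsilon=\gamma/\theta^2,\qquad K=\lceil1/\theta\rceil,$$
and $r_t=\|w_t\|$, $d_t=w_{t+1}-w_t$. We take $\eta,\lambda>0$, $\beta\in(0,1)$ and $w_0\ne0$. The ratio $\varepsilon$ will turn out to be the accuracy. The letters $C$ and $c$ denote large and small positive universal constants.

We use the following assumptions.

1. The loss $f:\mathbb R^n\setminus\{0\}\to\mathbb R$, $n\ge2$, is scale-invariant and $C^p$, with $p\in\{3,4\}$. In operator norm, $\|\nabla^kf(u)\|\le M$ for all unit vectors $u$ and all $1\le k\le p$.
2. Given the past, $\xi_t$ has mean zero. Moreover $\langle\xi_t,w_t\rangle=0$ and $r_t\|\xi_t\|\le\sigma$, where $0\le\sigma\le M$.
3. $\theta\le c$ and $\varepsilon\log^2(1/\theta)\le c$.

Every $C^p$ function on the sphere satisfies assumption 1 for some $M$. The orthogonality in assumption 2 holds whenever each mini-batch loss is scale-invariant, and $\sigma\le M$ can be arranged by enlarging $M$. Differentiating $f(cw)=f(w)$ gives
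$$\langle\nabla f(w),w\rangle=0,\qquad \|\nabla^kf(w)\|\le M\|w\|^{-k}.$$

**Lemma 1.** Let $\theta\le1/2$, $\varepsilon\le1/32$, and $\xi_t\perp w_t$ for all $t$. Then for every $t\ge0$,
$$r_{t+1}^2\ge(1-4\varepsilon\theta)r_t^2+\sum_{s=0}^t\beta^{t-s}\|d_s\|^2, \tag{2}$$
$$\langle w_t,d_t\rangle\ge-2\varepsilon\theta r_t^2,\qquad \sum_{s=0}^t\beta^{t-s}r_s\le\frac{2r_t}{\theta}. \tag{3}$$
In particular, $w_t\neq0$, and $r_s^2\le2r_t^2$ whenever $0\le t-s\le2K$.

The proof is in Appendix A.1. By (2), any recent motion pushes the norm up. Slow growth of the norm therefore implies slow motion, whatever the loss.

**Definition 1 (Quiet time).** A time $t$ is *quiet* if $r_{t+1}^2\le(1+\varepsilon\theta)r_t^2$.

Since $\beta^{2K}\ge c$, inequality (2) shows that every quiet time $t\ge2K$ satisfies
$$\sum_{s=t-2K}^t\|d_s\|^2\le C\varepsilon\theta\,r_t^2. \tag{4}$$
Thus the recent angular steps have root mean square $O(\sqrt{\eta\lambda})$.

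**Definition 2 (Output).** For $t\ge2K$ let
$$\bar w_t=\frac1{K^2}\sum_{i,j=0}^{K-1}w_{t-i-j}.$$
The output $w_{\rm out}$ of a run of $T$ steps is $\bar w_t$, where $t$ minimizes $r_t$ among the quiet times in $[2K,T)$.

This choice uses only weight norms and does not alter the iterates.

## 4 Main Results

We first bound the gradient at a quiet time in terms of the effective learning rate.

**Theorem 1 (The norm certifies stationarity).** Under assumptions 1–3, let $\delta\in(0,1/2)$. With probability at least $1-\delta$, every quiet $t\in[2K,T)$ satisfies
$$\mathcal G(\bar w_t)\le C\Big(\theta^2\sqrt\varepsilon\,\frac{r_t^2}{\eta}+M\varepsilon+\sigma\sqrt{\theta\log(T/\delta)}\Big).$$

The proof is in Appendix A.2. It remains to find a quiet time at which $r_t^2/\eta$ is small. Define
$$\Lambda=\Big|\log\frac{\|w_0\|^2}{\eta M}\Big|,\qquad (\nu_0,\ell)=\begin{cases}(\theta^{-2/5},\,1)&p=3,\\ (1,\,\log^4(1/\theta))&p=4,\end{cases}\qquad \nu=\nu_0+\frac{\sigma}{M\sqrt{\theta\gamma}}.$$

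**Theorem 2 (The effective learning rate becomes large).** Under assumptions 1–3, let $\delta\in(0,1/2)$ and suppose that
$$T\ge\frac1{2\nu\theta\gamma}+\frac C{\varepsilon\theta}\big(\Lambda+\log(T/\delta)\big). \tag{5}$$
With probability at least $1-\delta$, some quiet $t\in[2K,T)$ satisfies $r_t^2/\eta\le CM\ell\nu$.

**Remark 1.** The classical descent analysis of heavy ball requires a step size of order $\theta/M$ (Ochs et al., 2014). This corresponds to $r_t^2/\eta\asymp M/\theta$, which would give only the unaccelerated complexity $\varepsilon^{-2}$ below. For $\sigma=0$, Theorem 2 replaces $1/\theta$ by $\theta^{-2/5}$ or by a power of $\log(1/\theta)$.

The proof is in Appendix A.3. A large norm can be maintained against weight decay only by motion, and motion dissipates energy. Since the loss is bounded, this cannot continue unless discretization errors supply energy. Those errors are largest during short bursts of fast motion. Scale invariance converts each burst into outward radial velocity, which persists and is itself dissipated. This bounds the sum of the fourth powers of the relative steps. For $p=4$, a high-order difference formula then removes the cubic part of the error.

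Combining the two theorems gives the convergence rate.

**Theorem 3 (Accelerated convergence).** There are universal constants $\varepsilon_0,c,C$ with the following property. Under assumptions 1 and 2, let $\alpha=5/16$ if $p=3$ and $\alpha=1/4$ if $p=4$. For $0<\varepsilon\le\varepsilon_0$, set
$$1-\beta=\theta=\min\{\varepsilon^\alpha,(M\varepsilon/\sigma)^2\},\qquad \eta\lambda=\varepsilon\theta^2,$$
$$T=\Big\lceil\frac{\varepsilon^{-3/2}}{\theta}\Big\rceil=\Big\lceil\max\Big\{\varepsilon^{-3/2-\alpha},\ \frac{\sigma^2}{M^2}\varepsilon^{-7/2}\Big\}\Big\rceil.$$
Let $\eta$, $w_0$ and $\delta\in(0,1/2)$ satisfy $\Lambda+\log(1/\delta)\le c/\sqrt\varepsilon$. With probability at least $1-2\delta$, the output exists and
$$\mathcal G(w_{\rm out})\le CM\varepsilon\big(\ell+\sqrt{\log(T/\delta)}\big).$$
If $\sigma=0$, then $\theta=\varepsilon^\alpha$ and $\mathcal G(w_{\rm out})\le CM\varepsilon\ell$ deterministically.

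**Corollary 3.1.** Fix any $\eta>0$ and $w_0\ne0$, and let $T\ge C(1+\Lambda+\log(1/\delta))^7$. Then the following bounds hold, the last with probability at least $1-2\delta$.

| Setting | $1-\beta$ | $\eta\lambda$ | Bound on $\mathcal G(w_{\rm out})$ |
|---|---|---|---|
| $\sigma=0,\ p=4$ | $T^{-1/7}$ | $T^{-6/7}$ | $CM\,T^{-4/7}\log^4T$ |
| $\sigma=0,\ p=3$ | $T^{-5/29}$ | $T^{-26/29}$ | $CM\,T^{-16/29}$ |
| $\sigma\le M,\ p=3$ | $T^{-4/7}$ | $T^{-10/7}$ | $CM\,T^{-2/7}\sqrt{\log(T/\delta)}$ |

Both statements are proved in Appendix A.4.

**Remark 2.** Assumption 1 treats all trainable parameters as one scale-invariant group, as in the main theorems of Z. Li et al. (2022). It does not cover separately normalized groups or additional scale-variant parameters, which Arora et al. (2019) allow at the classical rates. We prove no lower bounds. In particular, we do not know whether $29/16$ can be improved for $p=3$.

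## 5 Conclusion

On smooth scale-invariant losses, SGD with momentum and weight decay attains accelerated nonconvex rates at any learning rate. The weight norm performs the two tasks for which accelerated methods use safeguards: it suppresses fast motion, and it signals when an average of the iterates is nearly stationary. Matching lower bounds and an extension to many normalized groups remain open.

## A Proof of Theorems

**Remark 3.** Replacing $f$ by $f/M$, $w$ by $w/\sqrt{\eta M}$ and $\sigma$ by $\sigma/M$, we may assume $\eta=M=1$. This leaves $\theta$, $\gamma$ and $\Lambda$ unchanged. With $g_t=\nabla f(w_t)$ and $d_{-1}=0$, recursion (1) becomes
$$(d_t-d_{t-1})+\theta d_{t-1}+\gamma w_t+\xi_t+g_t=0. \tag{6}$$
Any two values of $f$ now differ by at most $\pi$.

### A.1 Proof of Lemma 1

Let $u_t=\langle w_t,d_t\rangle$. By orthogonality, $u_0=-\gamma r_0^2$ and
$$u_{t+1}=\beta(u_t+\|d_t\|^2)-\gamma r_{t+1}^2,\qquad r_{t+1}^2=r_t^2+2u_t+\|d_t\|^2. \tag{7}$$
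Hence
$$u_t=\sum_{s<t}\beta^{t-s}\|d_s\|^2-\gamma\sum_{s\le t}\beta^{t-s}r_s^2.$$
Assume (2) holds at all times before $t$. Since $\beta/(1-4\varepsilon\theta)\le1-\theta/2$, we have $\sum_{s\le t}\beta^{t-s}r_s^k\le2r_t^k/\theta$ for $k=1,2$. This gives (3), and (7) then gives (2) at time $t$. The last claim follows from $(1-4\varepsilon\theta)^{2K}\ge1-16\varepsilon\ge1/2$. ∎

### A.2 Proof of Theorem 1

Write $\bar w_t=\sum_s\omega_sw_s$, with $\omega_s=0$ outside $[t-2K+2,t]$. The weights sum to one and satisfy $\omega_s\le1/K$ and $|\omega_s-\omega_{s+1}|\le1/K^2$. Thus $|\omega_s-\beta\omega_{s+1}|\le2\theta^2$.

We use the following inequality of Pinelis (1994). If martingale differences $X_s$ in a Hilbert space satisfy $\|X_s\|\le b_s$ for constants $b_s$, then
$$\Pr\Big(\big\|\textstyle\sum_s X_s\big\|\ge x\Big)\le2\exp\Big(-\dfrac{x^2}{2\sum_s b_s^2}\Big).$$
By Lemma 1 it applies to $X_s=r_{t-2K}\,\omega_s\xi_s$ with $b_s=2\sigma\omega_s$. A union bound shows that, with probability at least $1-\delta$, all $t\in[2K,T)$ satisfy
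$$r_{t-2K}\Big\|\sum_s\omega_s\xi_s\Big\|\le C\sigma\sqrt{\theta\log(T/\delta)}. \tag{8}$$

Now let $t$ be quiet. By (4) and Cauchy–Schwarz,
$$\Gamma:=\sum_{s=t-2K}^t\|d_s\|\le C\sqrt\varepsilon\,r_t\le r_t/2.$$
So $w_{t-2K},\dots,w_t$ and $\bar w_t$ lie within distance $\Gamma$ of $w_t$, in a ball where $\|\nabla^3f\|\le8/r_t^3$. Expand $\nabla f$ around $\bar w_t$. The linear terms cancel in the average, so
$$\Big\|\nabla f(\bar w_t)-\sum_s\omega_sg_s\Big\|\le C\Gamma^2/r_t^3\le C\varepsilon/r_t.$$
By (6),
$$\Big\|\sum_s\omega_s(g_s+\xi_s)+\gamma\bar w_t\Big\|=\Big\|\sum_s(\omega_s-\beta\omega_{s+1})d_s\Big\|\le C\theta^2\sqrt\varepsilon\,r_t.$$
Orthogonality gives $\|\nabla f(\bar w_t)\|\le\|\nabla f(\bar w_t)+\gamma\bar w_t\|$. Combine the last two displays with (8), and multiply by $\|\bar w_t\|\le\frac32r_t\le3r_{t-2K}$. ∎

### A.3 Proof of Theorem 2

Let $J=1$ if $p=3$, and $J=3\lceil\log_2(1/\theta)\rceil$ if $p=4$. For a large universal constant $C_*$, set
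$$\mu=C_*J^4\nu,\qquad h=\lfloor J^2\sqrt{C_*\nu_0}\rfloor,\qquad \varsigma=\sigma/\sqrt\mu,\qquad \mathcal L=\Lambda+\log(T/\delta).$$
In this subsection, the constants $C$ and $c$ in estimates do not depend on $C_*$. We choose $C_*$ first. We then take the constant in assumption 3 small enough that $C_*J^4\nu_0\le\theta^{-1/2}$ and $J\sqrt\varepsilon\le1/C_*$. It follows that
$$\frac{J^2}{h}\le\frac2{\sqrt{C_*}},\qquad h^2\le\min\{\mu,\theta^{-1/2}\},\qquad \varsigma\le\frac{\sqrt{\theta\gamma\mu}}{C_*J^4}. \tag{9}$$
We also have $J\le h\le K/2$, $\beta^h\ge1/2$ and $\mu\le2/\gamma$.

**A difference formula.** For a sequence $\varphi$, let $D\varphi_t=\sum_{0<|j|\le J}c_j\varphi_{t+j}$, where
$$c_j=\frac{(-1)^{j+1}(J!)^2}{j\,(J-j)!\,(J+j)!}.$$
This is the derivative at $t$ of the Lagrange interpolant on $t-J,\dots,t+J$. It therefore differentiates polynomials of degree at most $2J$ exactly. Note that $c_{-j}=-c_j$ and $|c_j|\le1/|j|$.

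**Setting of Lemmas 2–6.** Fix times $a,b<T$ such that $b-a\ge2K$, the time $b$ is quiet, and $r_t^2\ge\mu$ for all $t\in[a,b]$. Define
$$e_t=\theta\big(\|d_t\|^2+\gamma r_t^2\big),\qquad S_a=\sum_{t=a}^be_t,\qquad B_a=\frac1{\varepsilon\theta(h+1)}\sum_{t=a}^{a+h}e_t,\qquad Z=S_a+B_a.$$
In particular,
$$\theta\gamma\mu\,(b-a+1)\le S_a. \tag{10}$$

For $t\in[a,b]$ we have $\|\xi_t\|\le\varsigma$. Also $\|d_{t-1}\|\le r_t$ by (2), so (6) gives $\|d_t\|\le2r_t$.

The gradient is $(C/\mu)$-Lipschitz on $\{\|w\|^2\ge\mu/2\}$. For two points within distance $\sqrt\mu/2$, this follows from the Hessian bound along the segment. For more distant points it follows from the gradient bound.

For $t\in I:=[a+h,b-h]$, put
$$H_t=\max\Big\{\sqrt{\gamma\mu},\ \max_{t-h\le s\le t+J}\|d_s\|\Big\},\qquad A_t=H_t/r_t.$$
Then $\|Dw_t\|\le2JH_t$.

**Lemma 2 (The velocity changes slowly).** For $t\in I$ and $t-h\le s<t+J$,
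$$\|d_{s+1}-d_s\|\le\frac{CH_t}h,\qquad H_t^2\le C\Big(\gamma\mu+\frac1h\sum_{i=t-h}^t\|d_i\|^2\Big).$$
Consequently $A_t\le C$, $\sum_IH_t^2\le CZ/\theta$, and $\sum_IA_t^2\le CZ/(\theta\mu)$.

*Proof.* Subtracting consecutive instances of (6) gives
$$d_{s+1}-2d_s+d_{s-1}=-\theta(d_s-d_{s-1})-\gamma d_s-(g_{s+1}-g_s)-(\xi_{s+1}-\xi_s).$$
For $t-h<s<t+J$, the right side has norm at most $C(\theta+1/\mu)H_t+2\varsigma\le CH_t/h^2$, by (9). Hence any two first differences in the window differ by at most $CH_t/h$. Their mean has norm at most $2H_t/h$. This proves the first bound.

The second bound is immediate if $H_t=\sqrt{\gamma\mu}$. Otherwise, since $J/h$ is small, the first bound gives an index in $[t-h,t]$ with $\|d_i\|\ge H_t/2$. It then gives at least $ch$ such indices with $\|d_i\|\ge H_t/4$.

The consequences follow from $\|d_i\|^2\le4r_i^2\le8r_t^2$ for $i\in[t-h,t]$, and from (10). ∎

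The next lemma tests (6) against a bounded radial vector field, as in the multiplier method of Morawetz (1968).

**Lemma 3 (Fourth moment of the steps).** $\sum_IA_t^4\le CZ/(h\mu)$.

*Proof.* Let $N(w)=w/(\sqrt\mu+\|w\|)$. Its Jacobian is symmetric, with smallest eigenvalue $\sqrt\mu/(\sqrt\mu+\|w\|)^2$. Hence
$$\kappa_t:=\langle N(w_{t+1})-N(w_t),d_t\rangle\ge0$$
for all $t$. For $t\in[a,b]$ we have $r_{t+1}\le3r_t$, and so $\kappa_t\ge\sqrt\mu\,\|d_t\|^2/(16r_t^2)$.

Put $q_t=\langle N(w_t),d_t\rangle$. Since $N(w)$ is parallel to $w$, equation (6) gives $q_0=-\gamma\langle N(w_0),w_0\rangle$ and
$$q_{t+1}=\beta(q_t+\kappa_t)-\gamma\langle N(w_{t+1}),w_{t+1}\rangle.$$
Unrolling this recursion and using (3),
$$0\le z_t:=\sum_{s<t}\beta^{t-s}\kappa_s\le q_t+2\varepsilon\theta r_t.$$
Since $q_t\le\|d_t\|$, we have $\theta z_t^2\le2e_t$.

Since $b$ is quiet, (7) gives $q_b\le\varepsilon\theta r_b$, so $z_b^2\le9\varepsilon^2\theta^2r_b^2\le\gamma r_b^2$. We will show in (12), without using this lemma, that $\theta^2r_b^2\le CZ$. Thus $z_b^2\le CZ$. Now $z_{t+1}=\beta(z_t+\kappa_t)$, which gives
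$$\sum_{t=a}^{b-1}\kappa_t(z_t+\kappa_t)\le\sum_{t=a}^{b-1}(\beta^{-2}z_{t+1}^2-z_t^2)\le z_b^2+C\theta\sum_{t=a}^bz_t^2\le CZ. \tag{11}$$

By Lemmas 1 and 2,
$$A_t^2\le C\gamma+\frac{C}{h\sqrt\mu}\sum_{s=t-h}^t\kappa_s.$$
Square this and sum over $I$. Each pair of indices lies in at most $h+1$ windows, and $\sum_{\max(a,s-h)\le i\le s}\kappa_i\le2(z_s+\kappa_s)$. By (11),
$$\sum_IA_t^4\le C\gamma^2(b-a)+\frac{CZ}{h\mu}.$$
Finally, (10) gives $\gamma^2(b-a)\le\varepsilon\theta Z/\mu\le Z/(h\mu)$.

It remains to prove the bound on $r_b$. The identities (7) imply
$$u_{t+1}-u_t+\tfrac\theta2(r_{t+1}^2-r_t^2)+\gamma r_{t+1}^2=(1-\tfrac\theta2)\|d_t\|^2.$$
Sum over $a\le t<b$ and multiply by $\theta$. Lemma 1 gives $\theta^2r_a^2\le2B_a$, and Lemma 2 gives $\|d_a\|^2\le H_{a+h}^2\le C\varepsilon B_a$. Hence $\theta u_a\le CB_a$. Also $\theta u_b\ge-\theta^2r_b^2/4$ by (3). Therefore
$$\theta\gamma\sum_{t=a}^br_t^2+\frac{\theta^2r_b^2}4\le\theta\sum_{t=a}^b\|d_t\|^2+CB_a. \tag{12}$$
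The right side is at most $CZ$. ∎

The next lemma shows that the gradient does little net work along the trajectory. It plays the role of near-conservation of energy for symmetric integrators (Hairer et al., 2006), but needs only $p$ derivatives.

**Lemma 4 (Work of the gradient).** For every interval $I'\subseteq I$,
$$\Big|\sum_{t\in I'}\langle g_t,Dw_t\rangle\Big|\le CJ^4+CZ/C_*.$$

*Proof.* For nonzero $x,y$, define
$$G(x,y)=\langle\nabla f(x),y-x\rangle-\frac{\mathbf 1_{\{p=4\}}}{12}\nabla^3f(x)[y-x]^3,$$
where $[z]^3$ means that all three arguments equal $z$. With $m=\min\{\|x\|,\|y\|\}$, we claim
$$\big|G(x,y)-G(y,x)-2(f(y)-f(x))\big|\le C(\|y-x\|/m)^p. \tag{13}$$
The expression on the left vanishes for polynomials of degree less than $p$. So if $\|y-x\|\le m/2$, the claim follows from Taylor's theorem on the segment. Otherwise each term separately satisfies the bound.

Consider $\sum_{t\in I'}\sum_jc_jG(w_t,w_{t+j})$. For $j>0$ and $t,t+j\in I'$, pair the term $(t,j)$ with $(t+j,-j)$. By (13), the pair equals
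$$2c_j\big(f(w_{t+j})-f(w_t)\big)+O(j^{p-1}A_t^p).$$
For each $j$, the terms containing function values telescope to $O(1)$. For each $j$ there are also at most $|j|$ unpaired terms, each of size at most $CJ^3/|j|$. Thus
$$\Big|\sum_{t\in I'}\sum_jc_jG(w_t,w_{t+j})\Big|\le CJ^4+CJ^p\sum_IA_t^p. \tag{14}$$

*Case $p=3$.* The inner sum in (14) is $\langle g_t,Dw_t\rangle$. By Cauchy–Schwarz and Lemmas 2 and 3,
$$\sum_IA_t^3\le\frac{CZ}{\mu\sqrt{\theta h}}\le\frac{CZ}{C_*},$$
because $\mu\ge C_*\theta^{-2/5}$ and $h\ge\theta^{-1/5}$.

*Case $p=4$.* Fix $t$. Put $\hat w=w_t/r_t$, $y_j=(w_{t+j}-w_t)/r_t$ and $\rho=JA_t$, so that $\|y_j\|\le\rho$ for $|j|\le J$. The inner sum in (14) is $\langle g_t,Dw_t\rangle-Q_t/12$, where
$$Q_t=\sum_jc_j\nabla^3f(\hat w)[y_j]^3.$$
We claim that
$$|Q_t|\le CJ(\rho^4+\theta\rho^2). \tag{15}$$
This is clear if $\rho>1/2$, so assume $\rho\le1/2$. By (6), for $|j|<J$,
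$$y_{j+1}-2y_j+y_{j-1}=-\theta(y_j-y_{j-1})-\gamma(\hat w+y_j)-r_t^{-2}\nabla f(\hat w+y_j)-\xi_{t+j}/r_t.$$

Let $\mathcal S$ map a sequence on $|j|<J$ to the sequence on $|j|\le J$ that has it as second difference and vanishes at $j=0,1$. In the supremum norm, $\|\mathcal S\|\le J^2$. Moreover $\mathcal S$ raises the degree of a polynomial sequence by at most two. Define
$$y^\circ_j=jy_1-\mathcal S\big(\gamma\hat w+r_t^{-2}\nabla f(\hat w)\big)_j,$$
$$\mathcal Ax=-\mathcal S\Big(\big(\theta(x_j-x_{j-1})+\gamma x_j+r_t^{-2}\nabla^2f(\hat w)x_j\big)_{|j|<J}\Big).$$
By (9), $\|\mathcal A\|\le4J^2/h^2\le1/2$ and $J^2\varsigma/r_t\le\sqrt\theta\rho$. Linearizing $\nabla f$ at $\hat w$ therefore gives
$$y=y^\circ+\mathcal Ay+O(\rho^2+\sqrt\theta\rho).$$
Iterate this $k=J/3$ times. Since $2^{-k}\le\theta$,
$$y=P+O(\rho^2+\sqrt\theta\rho),\qquad P=\sum_{i<k}\mathcal A^iy^\circ.$$

The sequence $P$ is a polynomial in $j$ of degree at most $2k$, and $P_0=0$. Hence $\nabla^3f(\hat w)[P_j]^3$ is a polynomial of degree at most $2J$ whose derivative vanishes at $0$. Exactness of $D$ gives
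$$\sum_jc_j\nabla^3f(\hat w)[P_j]^3=0.$$
Replacing $P$ by $y$ changes this sum by at most $CJ\rho^2(\rho^2+\sqrt\theta\rho)$, which proves (15).

By Lemmas 2 and 3, the errors in (14) and (15) add up to at most
$$CJ^5\sum_IA_t^4+CJ^3\theta\sum_IA_t^2\le C\Big(\frac{J^5}{h\mu}+\frac{J^3}\mu\Big)Z\le\frac{CZ}{C_*}.\qquad∎$$

**Lemma 5 (Work of the noise).** With probability at least $1-\delta$, simultaneously for all admissible $a,b$ and all intervals $I'\subseteq I$,
$$-\sum_{t\in I'}\langle\xi_t,Dw_t\rangle\le2\gamma\mu\mathcal L+CZ/C_*.$$

*Proof.* For $t\ge J$, let $\tilde w$ agree with $w$ up to time $t$ and then follow (6) with zero noise. Put $U_t=D\tilde w_t$ if $r_t^2\ge\mu$, and $U_t=0$ otherwise. Then $U_t$ is determined before $\xi_t$ is drawn, and $|\langle\xi_t,U_t\rangle|\le\varsigma\|U_t\|$.

Let $\chi=1/(\gamma\mu)$. By Hoeffding's lemma, the variable $\exp(-\chi\langle\xi_t,U_t\rangle-\chi^2\varsigma^2\|U_t\|^2/2)$ has conditional mean at most one. Apply Markov's inequality to the product over an interval, and take a union bound. With probability at least $1-\delta$, every interval $I'\subseteq[J,T)$ satisfies
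$$-\sum_{I'}\langle\xi_t,U_t\rangle\le\frac{\varsigma^2}{2\gamma\mu}\sum_{I'}\|U_t\|^2+\gamma\mu\log(T^2/\delta). \tag{16}$$

Now let $t\in I$. Lemma 1 applies to $\tilde w$, so $\|\tilde w_{t+j}\|^2\ge\mu/2$ for $0\le j\le J$. Let $R=\max_{0\le j\le J}\|w_{t+j}-\tilde w_{t+j}\|$. Subtracting the two recursions and summing twice gives $R\le J^2(\varsigma+CR/h^2)$, so $R\le2J^2\varsigma$. Therefore
$$\|Dw_t-U_t\|\le CJ^3\varsigma,\qquad \|U_t\|\le CJH_t.$$
By (9) and Lemma 2, the first term on the right of (16) is at most $CZ/C_*$. Replacing $U_t$ by $Dw_t$ on the left costs at most $CJ^3\varsigma^2(b-a)$, which is at most $CZ/C_*$ by (9) and (10). ∎

**Lemma 6 (Dissipation).** On the event of Lemma 5,
$$S_a\le C(J^4+\gamma\mu\mathcal L+B_a).$$

*Proof.* Put $X=\sum_{t=a}^b\|d_t\|^2$. By (12),
$$Z\le2\theta X+CB_a,\qquad \theta^2r_b^2\le CZ. \tag{17}$$
Let $a'=a+h$, so that $H_{a'}^2\le C\varepsilon Z$. By Lemma 2 and (4), the average of $H_t^2$ over $[b-K,b-h]$ is at most $C\varepsilon\theta^2r_b^2$. Choose $b'$ in this range with $H_{b'}^2\le C\varepsilon Z$.

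Take the inner product of (6) with $Dw_t$ and sum over $I'=[a',b']$. Lemmas 4 and 5 handle the gradient and the noise. We bound the other three terms.

*Inertia.* Summation by parts gives
$$\sum_{I'}\langle d_t-d_{t-1},Dw_t\rangle=\langle d_{b'},Dw_{b'}\rangle-\langle d_{a'-1},Dw_{a'}\rangle-\sum_{t=a'}^{b'-1}\langle d_t,Dd_t\rangle.$$
In the last sum, antisymmetry cancels every term $c_j\langle d_t,d_{t+j}\rangle$ with both indices in $[a',b'-1]$. For each $j$, at most $|j|$ terms remain, all within distance $J$ of an endpoint. The whole expression therefore has absolute value at most $CJ(H_{a'}^2+H_{b'}^2)\le CJ\varepsilon Z$.

*Weight decay.* By Cauchy–Schwarz and Lemma 2,
$$\gamma\sum_{I'}|\langle w_t,Dw_t\rangle|\le2J\sqrt\gamma\Big(\sum_{I'}\gamma r_t^2\Big)^{1/2}\Big(\sum_{I'}H_t^2\Big)^{1/2}\le CJ\sqrt\varepsilon\,Z.$$

*Friction.* Since $\sum_jc_j=0$ and $\sum_jjc_j=1$,
$$Dw_t-d_{t-1}=\sum_jc_j(w_{t+j}-w_t-jd_{t-1}).$$
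By Lemma 2, this has norm at most $CJ^2H_t/h$. The indices of $X$ outside $[a'-1,b'-1]$ contribute at most $C\varepsilon Z$ to $\theta X$, by the definition of $B_a$, (4) and (17). Hence
$$\theta\sum_{I'}\langle d_{t-1},Dw_t\rangle\ge\theta X-C(\varepsilon+J^2/h)Z.$$

The five terms sum to zero, so
$$\theta X\le CC_*^{-1/2}Z+CJ^4+2\gamma\mu\mathcal L.$$
Insert this into (17). For $C_*$ large, the multiple of $Z$ is absorbed on the left. ∎

**Proof of Theorem 2.** Work on the event of Lemma 5. Suppose that no quiet $t\in[2K,T)$ has $r_t^2\le2\mu$. Write $T_0=\mathcal L/(\varepsilon\theta)$. By (5), $T\ge\gamma^{-1/2}$, so $\log(1/\gamma)$ and $\log\mu$ are at most $C\mathcal L$.

*Lower bound on the norm.* For $t\le2K$, Lemma 1 gives $r_t^2\ge r_0^2/2$. At later times, if $r_t^2\le2\mu$, then $t$ is not quiet and the squared norm grows by a factor of at least $1+\varepsilon\theta$. If $r_t^2>2\mu$, then $r_{t+1}^2\ge\mu$. Thus $r_t^2\ge\min\{r_0^2/2,\mu\}$ for all $t\le T$. Moreover, $r_t^2\ge\mu$ on $[t_0,T]$ for some $t_0\le CT_0$.

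*Upper bound on the norm.* The sequence $x_t=w_t-w_0$ satisfies $x_{-1}=x_0=0$ and
$$x_{t+1}=(1+\beta-\gamma)x_t-\beta x_{t-1}-(g_t+\xi_t+\gamma w_0).$$
Since $\gamma\le\theta^2/4$, both characteristic roots lie in $(0,1)$. The impulse response is therefore nonnegative, and it sums to $1/\gamma$. This gives $r_t\le2r_0+2/(\gamma\min_{s\le T}r_s)$.

Together, the two bounds show that $|\log r_t|\le C\mathcal L$ for all $t\le T$. A run of non-quiet times thus has length at most $CT_0$. The last quiet time $b<T$ satisfies $b\ge T-CT_0$, and $b\ge t_0+2K$ by (5). Also $S_{t_0}\le e^{C\mathcal L}$.

*Decay of the remaining dissipation.* Let $S_*=C(J^4+\gamma\mu\mathcal L)$, with the constant from Lemma 6. Note that $S_a-S_{a+h+1}=\varepsilon\theta(h+1)B_a$. For $t_0\le a\le b-2K$, Lemma 6 therefore gives
$$S_{a+h+1}-S_*\le\big(1-c\varepsilon\theta(h+1)\big)(S_a-S_*).$$
Iterating from $t_0$, we reach some $a\le CT_0$ with either $a>b-2K$ or $S_a\le S_*+1$. In both cases, (10) yields
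$$b-a\le2K+\frac{S_*+1}{\theta\gamma\mu}\le\frac C{C_*\nu\theta\gamma}+CT_0.$$
For $C_*$ large, it follows that $T\le1/(2\nu\theta\gamma)+CT_0$. This contradicts (5) when the constant there is large enough.

Hence some quiet $t\in[2K,T)$ has $r_t^2\le2\mu=2C_*J^4\nu$. Since $J^4\le C\ell$, the theorem follows. ∎

### A.4 Proof of Theorem 3 and Corollary 3.1

Since $\sigma\le1$, we have $\varepsilon^2\le\theta\le\varepsilon^{1/4}$. So assumption 3 holds when $\varepsilon_0$ is small. By definition,
$$\theta^2\sqrt\varepsilon\,\nu=\nu_0\theta^2\sqrt\varepsilon+\sigma\sqrt\theta.$$
The first term is at most $\varepsilon$, with equality when $\theta=\varepsilon^\alpha$. The second is at most $\varepsilon$, with equality when $\theta=(\varepsilon/\sigma)^2$. Therefore
$$\varepsilon\le\theta^2\sqrt\varepsilon\,\nu\le2\varepsilon. \tag{18}$$

The left inequality gives $\nu\theta\gamma\ge\theta\varepsilon^{3/2}\ge1/T$, so the first term in (5) is at most $T/2$. The second term in (5) is at most
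$$C\sqrt\varepsilon\,T\big(\Lambda+\log(1/\delta)+\log T\big).$$
Since $T\le\varepsilon^{-4}$, this is at most $T/2$ when $c$ and $\varepsilon_0$ are small. Thus (5) holds.

On the events of Theorems 1 and 2, the time selected in Definition 2 has $r_t^2\le C\ell\nu$. Theorem 1 and (18) now give
$$\mathcal G(w_{\rm out})\le C\big(\ell\varepsilon+\varepsilon+\sigma\sqrt{\theta\log(T/\delta)}\big).$$
Since $\sigma\sqrt\theta\le\varepsilon$, undoing the normalization proves Theorem 3.

For the three rows of Corollary 3.1, take $\varepsilon=T^{-4/7}$, $T^{-16/29}$ and $T^{-2/7}$, respectively. In the last row, use $M$ as the noise bound. In every row $\varepsilon^{-1/2}\ge T^{1/7}$, so the lower bound on $T$ implies the hypotheses of Theorem 3. ∎
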